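# Constrained Hardy Space Approximation at the Band Edges: A Threshold for Continuity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f^*$ minimize $\int_K|f-\phi|^p$ among the functions $f\in H^\infty(\mathbb D)$ with $|f|\le g$. We assume that $1<p<\infty$, that $K$ is a finite union of arcs, that $\phi$ and $g$ are $C^3$ near $K$ with $|\phi|\le g$ on $K$, and that the minimum is positive. We ask what $f^*$ does at an endpoint $a$ of $K$. The minimum is a $C^1$ function of the endpoints, and its outward derivative $E_a$ gives the answer. Apart from the degenerate case $|\phi(a)|=g(a)$, $E_a=0$, the solution is continuous at $a$ if and only if $E_a\ge(g(a)-|\phi(a)|)^p$.

For positive $E_a$ below this threshold, $f^*$ spirals along a universal log-periodic profile. At the threshold, if $0<|\phi(a)|<g(a)$, it is Hölder continuous at $a$ with an exponent $\alpha$ given by $\sin^2\pi\alpha=|\phi(a)|/(p\,g(a))$, and this exponent cannot be improved in general. Strictly between the threshold and $(g(a)+|\phi(a)|)^p$, the singularity disappears. If $g$ is $C^3$ on the whole circle and all $E_a$ are positive, the same threshold decides whether the minimum over polynomials of degree less than $N$ converges at the exact rate $1/N$ or faster.

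## 1 Introduction and Motivation

Let $\mathbb D$ be the unit disk, $H^\infty(\mathbb D)$ the space of bounded analytic functions on it, and $\mathcal A(\mathbb D)$ the disk algebra. We study the solution $f^*$ of

$$
\begin{array}{ll}\text{minimize}&\displaystyle\int_K|f-\phi|^p\,d\theta\\[2pt] \text{subject to}& f\in H^\infty(\mathbb D),\quad |f|\le g\ \text{ on }\partial\mathbb D,\end{array}\tag{H-OPT$_p$}
$$

and denote the minimum by $V(K)$. The endpoints of the arcs that form $K$ are called *edges*.

### 1.1 Motivation

In Schneck's application [12], $\phi$ is the desired reflection coefficient of a mirror on the band $K$, and $g$ bounds the gain. His computed solution for $p=\infty$ is so steep at the edges that he refines the grid around $K$, and he attributes this to a discontinuity of $f^*$ [12, Section 7.2]. His scheme also covers finite $p$. There one may ask whether an edge has to be singular at all, which singularities can occur, and what they cost in the discretization.

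### 1.2 Related problems

Continuity of best uniform approximations on the whole circle was studied by Carleson and Jacobs [5] and by Papadimitrakis [10]. There are no edges in that problem. In linear boundary value problems, a jump in the boundary condition produces singularities such as $z^{ib}$, whose exponents can be read off from the coefficients [9]. Our problem is nonlinear, and local data alone do not determine the singularity.

The closest work is that of Baratchart, Leblond and Seyfert [2, 3], who take $p=2$ and impose the bound only off $K$. They derive a critical point equation, of which Lemma 2 below is a variant, and prove that polynomial solutions converge. They also remark that the solution will typically oscillate at the edges, since Hardy functions cannot jump [3, Section 2]. We know of no criterion for this oscillation and no description of it, in their problem or in ours.

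Several of our tools have models elsewhere. Lemmas 3 and 7 are analogues of the Hamiltonian identity and the Modica-type estimate for boundary reactions [4, 8]. Positive quadratic integrals like the one in Lemma 7 appear in Toland's work on Stokes waves [13]. The last step in the proof of Theorem 4 is in the spirit of the local Hopf lemma [1].

### 1.3 Previous and new results

Schneck proved that $f^*$ is unique and that $|f^*|=g$ almost everywhere off $K$ [11]. He also proved, without a rate, that the polynomial problems converge [12].

Under the assumptions of Section 2, we show that $V$ has a derivative $E_a$ with respect to outward motion of the edge $a$. We call it the *price* of the edge. Put $\rho=|\phi(a)|/g(a)$ and $E=E_a/g(a)^p$. Our main results, Theorems 4 and 8, give the following classification.

| Price | Behavior of $f^*$ at $a$ |
|---|---|
| $0<E<(1-\rho)^p$ | log-periodic spiral, whose profile depends only on $p,\rho,E$ |
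| $E=(1-\rho)^p$, $0<\rho<1$ | Hölder continuous, with exponent $\frac1\pi\arcsin\sqrt{\rho/p}$ |
| $(1-\rho)^p<E<(1+\rho)^p$ | analytic across $a$ after division by the outer function of $g$ |

All three cases occur. In the remaining cases we decide only whether $f^*$ is continuous. If $\rho=1$ and $E=0$, we do so only for real analytic data with $|\phi|=g$ near $a$. Such data, which include the mirror of [12], always give a continuous edge. We make no claim for $p=1$ or $p=\infty$.

Section 2 fixes notation. Section 3 constructs the price, Section 4 proves the criterion for continuity, and Section 5 derives the table. Section 6 treats the polynomial discretization, and Section 7 gives examples.

## 2 Assumptions and notation

Throughout, $1<p<\infty$, and $K\ne\partial\mathbb D$ is a finite union of disjoint closed arcs of positive length. We write $J=\partial\mathbb D\setminus K$. The function $g$ is measurable and lies between two positive constants. Both $\phi$ and $g$ are $C^3$ in a neighborhood of $K$, $|\phi|\le g$ on $K$, and $V(K)>0$. No symmetry is assumed. A solution exists by weak\* compactness and is unique by strict convexity.

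By means of $z\mapsto e^{iz}$, we regard functions on $\mathbb D$ as periodic functions of $z=x+iy$, $y>0$. Integrals without limits extend over a period, and $\mathcal P$ is the Poisson integral. Let $G$ be an outer function with modulus $g$, and put

$$u=f^*/G,\qquad \psi=\phi/G,\qquad w=g^p,\qquad L(x,c)=w(x)|c-\psi(x)|^p .$$

Then $\psi$ and $w$ are $C^2$ near $K$, and $u$ minimizes $\int_KL(x,u)$ in the unit ball of $H^\infty$. We write $v_1\cdot v_2=\operatorname{Re}(\bar v_1v_2)$, $\nabla L$ for the gradient in $c$, and $L_x$ for the partial derivative in $x$.

The letters $C$ and $c_0$ denote positive constants that may change from line to line. Let $q=\max(p,2)$, $\gamma=\min(1,p-1)$ and $d(v_1,v_2)=(|v_1|+|v_2|)^{p-2}|v_1-v_2|^2$. We use the standard inequality

$$|v_2|^p-|v_1|^p-p|v_1|^{p-2}v_1\cdot(v_2-v_1)\ge c_0\,d(v_1,v_2).\tag{1}$$

On bounded sets, $d(v_1,v_2)\ge c_0|v_1-v_2|^q$.

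When we study a single edge, we *normalize* it. After a translation, a reflection $f(z)\mapsto\overline{f(-\bar z)}$ if necessary, a scaling, and a choice of the constant factor in $G$, we have

$$a=0,\qquad [-2R,0]\subset K,\qquad (0,2R]\subset J,\qquad w(0)=1,\qquad\psi(0)=\rho\in[0,1]$$

for some small $R>0$. The price of the normalized edge is $E$. We put $L_0(c)=|c-\rho|^p$ and $\Omega_R=\{|z|<R,\ y>0\}$.

## 3 The price of an edge

**Theorem 1.** *Near the given set $K$, the minimum $V$ is a $C^1$ function of the edges. Its outward partial derivatives are the numbers $E_a\ge0$ of Lemma 3.*

The proof requires optimality conditions and a conservation law.

**Lemma 2.** *A function $u$ in the unit ball of $H^\infty$ is optimal if and only if there are $h\in H^1$, vanishing at the center of the disk, and $\lambda\ge0$ such that almost everywhere*

$$\bar h=1_K\nabla L(x,u)+\lambda u,\qquad\lambda(1-|u|)=0.\tag{2}$$

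*The function $m=hu$ has a bounded imaginary part $\beta$, which vanishes on $J$, and*

$$\|m\|_r+\|h\|_r\le C_r\|\nabla L(\cdot,u)\|_{L^r(K)},\qquad 1<r<\infty.$$

*Moreover, $h\not\equiv0$, and $u$ and $h$ continue analytically across $J$. On $J$ we have $m=\lambda$ and $u=e^{i\vartheta}$ with $\vartheta'\ge0$.*

*Proof.* Let $u$ be optimal and $k=1_K\overline{\nabla L(x,u)}$. Then $u$ minimizes $\operatorname{Re}\int kv$ over the unit ball of $H^\infty$. By duality [6, Section IV.1], the supremum of $|\int kv|$ over this ball equals the distance in $L^1$ from $k$ to the $H^1$ functions vanishing at the center, and the distance is attained at some $h$. Thus $\int|h-k|=\operatorname{Re}\int(h-k)u$, which gives (2) with $\lambda=|h-k|$.

Conversely, assume (2), and for $|c|\le1$ define

$$B(x,c)=1_K\big[L(x,c)-L(x,u(x))\big]-\operatorname{Re}\big[h(x)(c-u(x))\big].$$

By (1) and (2),

$$B(x,c)\ge c_0\,1_K\,d(u-\psi,c-\psi)+\tfrac12\lambda|c-u|^2.\tag{3}$$

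For every $v$ in the unit ball of $H^\infty$,

$$\int B(x,v(x))\,dx=\int_KL(x,v)-\int_KL(x,u).\tag{4}$$

Hence $u$ is optimal.

We have $m=\lambda+ku$ and $|h|\le|m|+2|k|$. The norm bounds now follow from M. Riesz's theorem. If $h\equiv0$, then (3) with $c=\psi$ gives $u=\psi$ on $K$, contrary to $V>0$. So $\lambda=|h|>0$ and $|u|=1$ almost everywhere on $J$.

By reflection, $m$ continues across $J$. So does its inner factor, and therefore the inner factor of $u$, which divides it [6, Section II.6]. The outer factor of $u$ continues because $|u|=1$ on $J$. Finally, $h=m/u$, and $\vartheta'\ge0$ because $|u|\le1$. ∎

For $h_1,v\in H^2$ and a smooth periodic $\xi$, the function

$$s\mapsto\int\xi h_1\,v(\cdot+s)\,dx=2\pi\sum_{j,l\ge0}\hat\xi_{-j-l}\,(\hat h_1)_j\,\hat v_l\,e^{ils}$$

is smooth. Each of its derivatives is bounded by a constant times $\|h_1\|_1\|v\|_1$. Its derivative at $0$ is $\langle h_1v',\xi\rangle$, where $h_1v'$ is taken as a boundary distribution. For real $\xi$ put

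$$\mathcal E(\xi)=\operatorname{Re}\langle hu',\xi\rangle+\int_K(\xi'L+\xi L_x)(x,u(x))\,dx .$$

Let $W$ be a periodic primitive of $hu'$. Let $\epsilon_a=1$ at right endpoints of $K$ and $\epsilon_a=-1$ at left endpoints.

**Lemma 3.** *There are numbers $E_a\ge0$ with $\mathcal E(\xi)=\sum_a\epsilon_aE_a\xi(a)$. At a normalized edge,*

$$\int_0^sL(x,u)\,dx\ge sE+o(s)\qquad\text{as }s\to0\text{ from either side}.\tag{5}$$

*The function $\operatorname{Re}W$ is bounded. After adding a constant, it vanishes on $(0,2R)$ and satisfies*

$$\operatorname{Re}W(x)=L(x,u(x))-E+\int_x^0L_x(t,u(t))\,dt\qquad\text{on }(-2R,0).\tag{6}$$

*Proof.* Let $\xi\ge0$. Substituting $x-s$ for $x$ in the term $\int_K\xi L(x,u(x+s))\,dx$, we obtain

$$0\le\int\xi(x)B(x,u(x+s))\,dx=\sum_a\epsilon_a\int_a^{a+s}\xi L(x,u)\,dx-s\,\mathcal E(\xi)+o(s).$$

Both signs of $s$ are allowed, so $|\mathcal E(\xi)|\le C\sum_a\xi(a)$. Hence $\mathcal E$ is a measure carried by the edges. Taking $\xi=1$ near one edge and $\xi=0$ near the others gives (5), and $s<0$ in (5) gives $E\ge0$.

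As distributions,

$$\mathcal E=\big(\operatorname{Re}W-1_KL(\cdot,u)\big)'+1_KL_x(\cdot,u).$$

Integration shows that the boundary distribution of $\operatorname{Re}W$ is a bounded function, and gives (6). ∎

*Proof of Theorem 1.* Let the edges of $K'$ tend to those of $K$. Clearly $V$ is Lipschitz, so (3) and (4) show that $u_{K'}\to u$ in measure on the whole circle. By M. Riesz's theorem, $m_{K'}\to m$ in $H^2$. The functions $h_{K'}=m_{K'}/u_{K'}$ are bounded in $H^2$, so they converge weakly to $h$. Hence $E_a(K')\to E_a(K)$.

We used $|\psi|\le1$ only to obtain $h\not\equiv0$, and this property persists for $K'$ near $K$. So the same argument applies at every nearby set, and $E_a$ is continuous near $K$.

Now move a right endpoint $a$ to $a+s$, obtaining $K_s$ and a solution $u_s$. Choose $0\le\xi\le1$ equal to $1$ near $a$ and to $0$ near the other edges. The substitution used in Lemma 3 gives

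$$
\begin{aligned}
0&\le\int\big[\xi B(x,u_s(x+s))+(1-\xi)B(x,u_s(x))\big]dx\\
&=V(K_s)-V(K)-s\Big[\operatorname{Re}\langle hu_s',\xi\rangle+\int_K(\xi'L+\xi L_x)(x,u_s)\,dx\Big]+o(s).
\end{aligned}
$$

The last bracket tends to $E_a$. Thus $V(K_s)\ge V(K)+sE_a+o(s)$ for both signs of $s$, and likewise at all nearby sets. Along each coordinate line, the derivative of the Lipschitz function $V$ therefore agrees almost everywhere with the continuous function $E_a$. Left endpoints are treated by reflection. ∎

## 4 Continuity

**Theorem 4.** *The solution $f^*$ is continuous at every interior point of $K$. Let $a$ be an edge.*

1. *Unless $|\phi(a)|=g(a)$ and $E_a=0$ both hold, $f^*$ is continuous at $a$ if and only if*
$$E_a\ge(g(a)-|\phi(a)|)^p.$$
2. *If $f^*$ is continuous at $a$, then $|f^*(a)|=g(a)$ and $|f^*(a)-\phi(a)|^p=E_a$.*
3. *If $\phi$ and $g$ are real analytic and $|\phi|=g$ in a neighborhood of $a$, then $f^*$ is continuous at $a$.*

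In particular, $f^*\in\mathcal A(\mathbb D)$ whenever $g\in C^3(\partial\mathbb D)$ and the hypothesis of part 3 holds at every edge.

We prepare the proof with three lemmas. From now on the edge is normalized. Since $\beta$ vanishes on $J$, reflection gives

$$m(z)=\frac1\pi\int_{-2R}^0\frac{\beta(x)}{x-z}\,dx+(\text{a function analytic in }|z|<2R).\tag{7}$$

In particular, $\lambda(r)=O(\log(1/r))$ as $r\downarrow0$. For bounded $z$,

$$m(rz)-\lambda(r)=\frac1\pi\int_{-2R/r}^0\beta(rx)\Big(\frac1{x-z}-\frac1{x-1}\Big)dx+O(r).\tag{8}$$

So $m(r\,\cdot)-\lambda(r)$ is bounded in $L^2_{\rm loc}(\mathbb R)$, and it tends to zero there if $\beta(0-)=0$. We also have

$$\mathcal P[|m-m(z)|^2](z)=2\mathcal P[(\beta-\beta(z))^2](z)\le C.$$

Since $|h|\le|m|+C$ on the boundary, it follows that $|h(z)|\le|m(z)|+C$ throughout the half-plane.

**Lemma 5.** *The functions $u$ and $h$ are continuous up to the boundary except at the edges, and $h(z)=O(\log(1/|z|))$ as $z\to0$. For small $r>0$ the following hold.*

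1. $|\lambda(-r)-\lambda(r)|\le C\log(2+\lambda(r))$.
2. *The functions $u(r\,\cdot)$ are bounded in $C^{1/q}[-2,-1]$.*
3. *If $\lambda$ is bounded on $(0,R)$, then $h$ is bounded near $0$, and the functions $h(r\,\cdot)$ are equicontinuous on $[-2,-1]$.*

*Proof.* Write $\tilde F=F(r\,\cdot)$, $\Delta F=F(\cdot+s)-F$ for small real $s$, and $\Lambda=2+\lambda(r)$. Put

$$\Gamma_r=\sup y^3\,|\tilde u'(x_1+iy)|\,|\tilde h'(x_2+iy)|,$$

where $x_1,x_2\in[-6,-\frac16]$ and $0<y\le1$. By (8) and Cauchy's estimates, $\Gamma_r\le C\Lambda$.

Fix $0\le\chi\in C_c^\infty(-5,-\frac15)$ with $\chi=1$ on $[-4,-\frac14]$. An analytic function bounded by $y^{-3}$ has a boundary distribution whose value at $\chi$ is bounded in terms of $\chi$ alone [7, Theorem 3.1.11]. Hence

$$\Big|\int\chi\,\Delta\tilde h\,\Delta\tilde u\,dx\Big|\le C\Gamma_rs^2 .$$

We bound the real part of this integral from below using (2). The multiplier term satisfies $\Delta(\tilde\lambda\tilde u)\cdot\Delta\tilde u\ge\frac12\tilde\lambda|\Delta\tilde u|^2$.

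For the gradient term, put $v=\tilde u-\tilde\psi$ and $X=p\tilde w|v|^{p-2}v$. Summation by parts gives $\int\chi\,\Delta X\cdot\Delta\tilde\psi=O(rs^2)$. With $d=d(v,v(\cdot+s))$, inequality (1) gives

$$\Delta X\cdot\Delta v\ge c_0d-Cr|s|\sqrt d.$$

Altogether,

$$\int\chi\,\big(d+\tilde\lambda|\Delta\tilde u|^2\big)\,dx\le C(\Gamma_r+r)s^2.\tag{9}$$

Thus $\int\chi|\Delta\tilde u|^q\le C\Lambda s^2$. By Campanato's criterion, the $C^{1/q}$ norm of $\tilde u$ on $[-4,-\frac14]$ is at most $C\Lambda$. So the uniformly bounded function $\tilde\beta$ has $C^{\gamma/q}$ norm at most $C\Lambda$ there. Splitting the integral (8) at distance $\Lambda^{-q/\gamma}$ from $\operatorname{Re}z$, we get

$$|\tilde m(z)-\lambda(r)|\le C\log\Lambda\qquad(\tfrac13\le|z|\le3,\ y\ge0).$$

By Privalov's theorem, $\tilde m$ is Hölder continuous on $[-3,-\frac13]$ with norm at most $C\Lambda$. On $K$ we have $\lambda=m-\overline{\nabla L}\,u$ and $\bar h=\nabla L+\lambda u$. This proves parts 1 and 3, the continuity on $(-R,0)$, and the logarithmic bound.

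Part 2 is already proved when $\Lambda$ is bounded. For large $\Lambda$ we have $\tilde\lambda\ge\Lambda/2$ on $[-3,-\frac13]$. Then the second term in (9) bounds $\tilde u$ in $W^{1,2}(-2,-1)$, which gives part 2.

At any other interior point of $K$, the same argument applies without rescaling. ∎

Next, let $F$ be harmonic in $\Omega_R$, continuous on $\overline{\Omega_R}\setminus\{0\}$, and $O(\log(1/|z|))$ at $0$. Suppose that $F$ extends harmonically across a point $x_0\in(0,R/2)$, and that $F(x)=O((x-x_0)^2)$ on the real axis. Then

$$\pi\,\partial_yF(x_0)=\int_{-R}^R\frac{F(x)}{(x-x_0)^2}\,dx+O\Big(R^{-2}\int_{\partial\Omega_R}|F|\Big),\tag{10}$$

with an absolute constant. Indeed, the Poisson kernel of the half-disk at $z=x_0+iy$ equals $\frac y\pi\big(|x-z|^{-2}-R^2|R^2-xz|^{-2}\big)$ on the diameter and is $O(y/R^2)$ on the semicircle.

We call analytic functions $(u_j,h_j,W_j)$ on $\Omega_R$ a *triple* if they satisfy the following conditions.

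- $|u_j|\le1$ and $W_j'=h_ju_j'$.
- $u_j$, $h_j$ and $\operatorname{Re}W_j$ are continuous on $\overline{\Omega_R}\setminus\{0\}$ and $O(\log(1/|z|))$ at $0$.
- All three continue analytically across $(0,R)$, where $u_j=e^{i\vartheta_j}$ is unimodular, $m_j=h_ju_j\ge0$ and $\operatorname{Re}W_j=0$.

Thus $(u,h,W)$ is a triple. Given two triples, put

$$Z_{12}=h_1(u_1-u_2)-W_1+W_2,$$

and define $Z_{21}$ by exchanging the indices.

**Lemma 6.** *On $(0,R)$ we have $\operatorname{Re}Z_{12}=\frac12m_1|u_1-u_2|^2\ge0$, and similarly for $Z_{21}$. If $u_1(x_0)=u_2(x_0)$ and $0<x_0<R/2$, then*

$$\int_{-R}^R\frac{\operatorname{Re}Z}{(x-x_0)^2}\,dx\le CR^{-2}\int_{\partial\Omega_R}|\operatorname{Re}Z|$$

*for at least one of $Z=Z_{12}$ and $Z=Z_{21}$. If $u_2$ is constant, this holds for $Z_{12}$.*

*Proof.* The first statement is immediate. From $Z_{12}'=h_1'(u_1-u_2)+(h_2-h_1)u_2'$ and its counterpart we get, at $x_0$,

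$$\partial_y\operatorname{Re}Z_{12}=(m_1-m_2)\vartheta_2',\qquad \partial_y\operatorname{Re}Z_{21}=(m_2-m_1)\vartheta_1'.$$

Since $\vartheta_1',\vartheta_2'\ge0$, one of these numbers is nonpositive. The first is zero if $u_2$ is constant. Now apply (10). ∎

**Lemma 7.** *For $0<x_0<R/2$,*

$$0\le I(x_0):=\int_{-R}^R\frac{B(x,u(x_0))}{(x-x_0)^2}\,dx\le2\,\frac{L_0(u(x_0))-E}{x_0}+C .$$

*Proof.* Put $c=u(x_0)$ and compare $(u,h,W)$ with $(c,0,0)$. For $x>0$ we have $\operatorname{Re}Z_{12}=B(x,c)$, so $I(x_0)$ is finite. For $x<0$, formula (6) gives

$$\operatorname{Re}Z_{12}=B(x,c)+E-L_0(c)+\int_x^0\big[L_x(t,c)-L_x(t,u(t))\big]dt .$$

The last integrand is $O(|u-c|^\gamma)$. By Lemma 6 and Fubini's theorem,

$$I(x_0)\le\frac{L_0(c)-E}{x_0}+C+C\int_{-R}^0\frac{|u(t)-c|^\gamma}{x_0-t}\,dt .$$

For any $\varepsilon>0$, Young's inequality bounds the integrand by

$$\varepsilon\,\frac{|u-c|^q}{(x_0-t)^2}+C_\varepsilon(x_0-t)^{-(q-2\gamma)/(q-\gamma)}.$$

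The second term has a uniformly bounded integral. By (3), the first contributes at most $I(x_0)/2$ when $\varepsilon$ is small. ∎

*Proof of Theorem 4.* Interior continuity is contained in Lemma 5. At the edge, the phase $\vartheta$ is monotone on $(0,R)$, so there are two cases.

*Case 1: $\vartheta(0+)$ is finite.* Then $u(0+)=c$ with $|c|=1$. Every weak\* limit of $u(r\,\cdot)$ as $r\to0$ is a bounded analytic function that equals $c$ on the positive axis, and hence everywhere. Lemma 5(2) now gives $u(0-)=c$. So $u$ is continuous at $0$, and (5) yields $E=L_0(c)\ge(1-\rho)^p$.

*Case 2: $\vartheta(0+)=-\infty$.* Then $u$ is discontinuous at $0$, and $u(x_n)=1$ along a sequence $x_n\downarrow0$. Lemma 7 gives $E\le(1-\rho)^p$. We show that equality is impossible if $\rho<1$.

Assume equality. Then $I(x_n)\le C$, and Fatou's lemma gives

$$\int_{-R}^RB(x,1)\,x^{-2}\,dx<\infty.\tag{11}$$

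By (3) and Lemma 5(2), $u(0-)=1$. Hence $\beta(0-)=0$ and

$$\liminf_{x\uparrow0}\operatorname{Re}m(x)\ge p(1-\rho)^{p-1}>0.$$

By (8), $\lambda(r)\ge c_0$ for small $r>0$. Then (3) and (11) show that $u(r\,\cdot)\to1$ in $L^2(0,2)$. But there are also $r_n\downarrow0$ with $u(r_n)=-1$. For these, Lemma 7 gives

$$\int_0^2\frac{|u(r_nx)+1|^2}{(x-1)^2}\,dx\le Cr_nI(r_n)\le C,$$

which contradicts Fatou's lemma. This proves parts 1 and 2.

For part 3, shrink $R$ so that $\psi$ is analytic in $|z|<2R$ and equals $e^{i\omega}$ on the real axis, with $\omega$ real. Suppose that Case 2 holds. Then there are infinitely many $x_n\in(0,R/3)$ at which $u=\psi$ and $(\vartheta-\omega)'\ge0$. The function $P=h(u-\psi)$ satisfies

$$\operatorname{Re}P=B(x,\psi(x))+1_KL(x,u)\ge0\quad\text{on }(-R,R),\qquad P(x_n)=0,\qquad P'(x_n)\in i[0,\infty).$$

Let $\Pi(z)=\prod_{n\le N}(z-x_n)$. Integrate $P/\Pi^2$ around $\Omega_R$, passing above the points $x_n$. Each indentation contributes $-\pi iP'(x_n)/\Pi'(x_n)^2\ge0$. Taking real parts, we obtain

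$$(R/3)^{-2N}\int_0^{R/3}\operatorname{Re}P\,dx\le\int_{-R}^R\frac{\operatorname{Re}P}{\Pi^2}\,dx\le C\,(2R/3)^{-2N}.$$

Letting $N\to\infty$ gives $\lambda|u-\psi|^2=0$ on $(0,R/3)$. So $u=\psi$ there, which is incompatible with $\vartheta(0+)=-\infty$. ∎

## 5 The three types of edges

**Theorem 8.** *At a normalized edge, $u=f^*/G$ behaves as follows. The expansions hold as $z\to0$ in the closed upper half-plane, with some $\delta>0$.*

1. *Let $0<E<(1-\rho)^p$. There are a bounded analytic function $U$ on the upper half-plane and a number $T>1$, both depending only on $(p,\rho,E)$, such that $U(Tz)=U(z)$ and $U(x)$ runs once around the unit circle as $x$ runs from $1$ to $T$. For some $t_*>0$,*
$$u(z)=U(t_*z)+O(|z|^\delta).$$
2. *Let $E=(1-\rho)^p$ and $0<\rho<1$. Define $\alpha\in(0,\frac12)$ by $\sin^2\pi\alpha=\rho/p$. For some $\kappa\ge0$,*
$$u(z)=1+i\kappa z^\alpha+O(|z|^{\alpha+\delta}).$$
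3. *Let $(1-\rho)^p<E<(1+\rho)^p$. Then $|f^*|=g$ on a full neighborhood of the edge, and $u$ continues analytically across the edge.*

### 5.1 Below the threshold

Let $0<E<(1-\rho)^p$. A *profile* is a set of functions $(U,H,Y)$ that is a triple on every half-disk $\Omega_R$, has $H$ and $\operatorname{Re}Y$ bounded in the half-plane, and satisfies on the negative axis

$$\operatorname{Re}Y=L_0(U)-E,\qquad L_0(c)-L_0(U)-\operatorname{Re}[H(c-U)]\ge c_0|c-U|^q\quad(|c|\le1).\tag{12}$$

We write $M=UH$, and $U=e^{i\Theta}$ on the positive axis. Dilates of a profile are again profiles. Note that (12) excludes $H\equiv0$. Otherwise $c=\rho$ would give $U\equiv\rho$, and $Y$ would be constant, so that $E=0$.

**Lemma 9.** *Every sequence $r_n\downarrow0$ has a subsequence along which $(u,h,\operatorname{Re}W)(r_n\,\cdot)$ converges to $(U,H,\operatorname{Re}Y)$ for some profile, locally uniformly in the open half-plane and on the negative axis. Along it, $m(r_n\,\cdot)\to M$ locally uniformly in $\mathbb C\setminus(-\infty,0]$.*

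*Proof.* First, $\lambda$ is bounded on $(0,R)$. Suppose that $\lambda(s_n)\to\infty$ for some $s_n\downarrow0$. By (8), $\lambda(s_nx)>0$ on $(-1,0)$ outside a set whose measure tends to zero. There $|u(s_nx)|=1$, so

$$\liminf\frac1{s_n}\int_{-s_n}^0L(x,u)\,dx\ge(1-\rho)^p>E.$$

This contradicts (5).

Lemma 5, formula (6) and Montel's theorem now provide the limits. Conditions (12) follow from (3) and (6). If $M\equiv0$, then $|h(r_nx)|=m(r_nx)\to0$ for $x>0$. This gives $H\equiv0$, which is impossible.

Near a point $x>0$ with $M(x)\ne0$, the functions $|u|=|m/h|$, rescaled by $r_n$, are bounded below in the upper half-plane. By reflection, $u(r_n\,\cdot)$ is bounded in a full disk about $x$, and so $|U(x)|=1$. The factorization argument of Lemma 2 then continues $U$ and $H$ across the whole positive axis. ∎

**Lemma 10.** *The pair $(U,H)$ of a profile is unique up to dilation. On the positive axis, $\Theta'>0$ and $M>0$. For some $T>1$, both $U$ and $H$ are invariant under $z\mapsto Tz$, and $\Theta(Tx)=\Theta(x)+2\pi$.*

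*Proof.* Suppose that $\Theta(0+)$ is finite. Then $U(r\,\cdot)$ tends weak\* to a unimodular constant $c$ as $r\to0$. Since $|U|\le1$, it also does so locally in measure on the real line. So $(Y(r\,\cdot))'\to0$, while

$$\operatorname{Re}Y(rz)\to(L_0(c)-E)\,\frac{\arg z}\pi.$$

This is impossible because $L_0(c)>E$. Hence $\Theta(0+)=-\infty$, and $\Theta'>0$ by Hopf's lemma.

For two profiles, (12) shows that $\operatorname{Re}Z_{12}$ and $\operatorname{Re}Z_{21}$ are both at least $c_0|U_1-U_2|^q$ on the negative axis. If $U_1(x_0)=U_2(x_0)$ for some $x_0>0$, Lemma 6 with $R\to\infty$ gives $U_1=U_2$. Then $\operatorname{Re}Y_1=\operatorname{Re}Y_2$, and so $H_1=H_2$. Every profile takes the value $1$ on the positive axis, which proves uniqueness up to dilation. Comparing $U$ with $U(\cdot/T)$, where $\Theta(1/T)=\Theta(1)-2\pi$, proves the periodicity.

Finally, $Z_{12}+Z_{21}=(U_1-U_2)(H_1-H_2)$ is bounded and has nonnegative real part on the boundary, and hence inside. Take $U_1=U$ and $U_2=U(t\,\cdot)$, divide by $(t-1)^2$, and let $t\to1$. It follows that $Q=z^2U'H'$ has nonnegative real part. For $x>0$,

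$$Q=x^2\big(M\Theta'^2+iM'\Theta'\big).$$

At a zero of $M\ge0$ we would have $Q=0$ and $\partial_y\operatorname{Re}Q=-x^2M''\Theta'\le0$. Hopf's lemma would give $\operatorname{Re}Q\equiv0$, and hence $M\equiv0$. ∎

*Proof of Theorem 8(1).* Let $U$ be the profile with $U(1)=1$. By Lemmas 9 and 10,

$$\lambda(r)\ge c_0\qquad\text{for small }r>0.\tag{13}$$

As in the proof of Lemma 9, it follows that the functions $u(r\,\cdot)$ are uniformly bounded on a fixed disk about $1$. The same holds for all dilates of $U$.

For small $x_0>0$, define $t=t(x_0)>0$ by $\Theta(tx_0)=\vartheta(x_0)$. Compare $(u,h,W)$ with the profile dilated by $t$. By (3), (6) and (12), both $\operatorname{Re}Z_{12}$ and $\operatorname{Re}Z_{21}$ are at least $c_0|u(x)-U(tx)|^q-C|x|$ on $(-R,0)$. Lemma 6 gives

$$\int_{-R}^0\frac{|u(x)-U(tx)|^q}{(x-x_0)^2}\,dx\le C\log\frac1{x_0}.$$

Hence $F(z)=u(x_0z)-U(tx_0z)$ satisfies $\int_{-2}^{-1}|F|^q\le Cx_0\log(1/x_0)$. By Lemma 5(2), which passes to the dilates of $U$, we get $|F|\le Cx_0^\delta$ on $[-2,-1]$.

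Apply the two-constants theorem in the union of the half-plane and the fixed disk about $1$. It gives $|F'(1)|\le Cx_0^\delta$, with a smaller $\delta$. On the other hand, differentiating the definition of $t$ gives

$$|F'(1)|=|x_0\vartheta'(x_0)-tx_0\Theta'(tx_0)|=tx_0\Theta'(tx_0)\,\big|x_0(\log t)'(x_0)\big|.$$

By periodicity, $x\Theta'(x)\ge c_0$. So $t(x_0)=t_*+O(x_0^\delta)$ for some $t_*\in(0,\infty)$.

After decreasing $\delta$ again, we have $u(x)-U(t_*x)=O(|x|^\delta)$ on both half-axes. Poisson's formula extends this estimate to the half-plane. ∎

### 5.2 At the threshold

*Proof of Theorem 8(2).* By Theorem 4, $u(0)=1$, so we may take $\vartheta(0+)=0$. Shrink $R$ so that $|u|\ge\frac12$ on $\overline{\Omega_R}$, and so that $|u-\psi|$ and $|u-\rho|$ are at least $(1-\rho)/2$ on $[-R,0]$. The lower bounds furnished by (1) and (3) are then quadratic.

Put

$$m_0=p(1-\rho)^{p-1},\quad A_1=p\rho(1-\rho)^{p-2},\quad A_2=p(p-\rho)(1-\rho)^{p-2},\quad A=\sqrt{A_1A_2}.$$

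For small $\sigma=\sigma_1+i\sigma_2$, Taylor's formula gives

$$
\begin{aligned}
L_0(e^{i\sigma})&=E-m_0\sigma_2+\tfrac12(A_1\sigma_1^2+A_2\sigma_2^2)+O(|\sigma|^3),\\
e^{i\sigma}\,\overline{\nabla L_0(e^{i\sigma})}&=m_0-A_2\sigma_2-iA_1\sigma_1+O(|\sigma|^2).
\end{aligned}\tag{14}
$$

The definition of $\alpha$ says that $\tan^2\pi\alpha=A_1/A_2$. On the ray $\arg\sigma=\pi\alpha$ we therefore have $A_1\sigma_1=A\sigma_2$ and $A_2\sigma_2=A\sigma_1$.

Fix a small $\eta>0$. For small $x_0$, put $\varepsilon=\vartheta(x_0)$ and

$$\zeta=\kappa_0z^\alpha,\qquad\sigma=\eta\arctan(\zeta/\eta),$$

where $\kappa_0\ge0$ is chosen so that $\sigma(x_0)=\varepsilon$. Since $\pi\alpha<\pi/2$, we have $|\sigma|\le C\eta$ and $\operatorname{Im}\sigma\ge0$ in the half-plane. Also $\sigma=\zeta+O(|\zeta|^3)$. Thus

$$u_2=e^{i\sigma},\qquad h_2=(m_0-A\sigma)/u_2,\qquad W_2=i\big(m_0\sigma-\tfrac12A\sigma^2\big)$$

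is a triple, bounded independently of $x_0$. On the negative axis, (14) gives

$$\operatorname{Re}W_2=L_0(u_2)-E+O(\min(1,|\zeta|^3)),\qquad\bar h_2=\nabla L_0(u_2)+O(\min(1,|\zeta|^2)).$$

Choose $\nu\in(0,\frac12]$ with $(1+\nu)\alpha<\frac12$, and compare this triple with $(u,h,W)$. On $(-R,0)$, both $\operatorname{Re}Z_{12}$ and $\operatorname{Re}Z_{21}$ are at least

$$c_0|u-u_2|^2-C\big(|x|+|\zeta|^{2+2\nu}\big).$$

Since $|\zeta|\le2\varepsilon|x/x_0|^\alpha$, Lemma 6 yields

$$x_0\int_{-R}^0\frac{|u-u_2|^2}{(x-x_0)^2}\,dx\le C(\varepsilon+x_0^\alpha)^{2+2\nu}.\tag{15}$$

Now apply (10) to $F=\log|u_2/u|$. This function vanishes on $(0,R)$, is $O(|u-u_2|)$, and has $\partial_yF(x_0)=\vartheta'(x_0)-\sigma'(x_0)$. Moreover, $x_0\sigma'(x_0)=\alpha\varepsilon+O(\varepsilon^3)$. From (15) and the Cauchy–Schwarz inequality we obtain

$$x\vartheta'(x)=\alpha\vartheta(x)+O\big((\vartheta(x)+x^\alpha)^{1+\nu}\big).$$

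Choose $\alpha'<\alpha$ with $\delta_1=(1+\nu)\alpha'-\alpha>0$. For small $x$ we have $x\vartheta'\ge\alpha'\vartheta-Cx^\alpha$. Integrating this inequality gives $\vartheta=O(x^{\alpha'})$. Consequently $(x^{-\alpha}\vartheta)'=O(x^{\delta_1-1})$, and

$$\vartheta(x)=\kappa x^\alpha+O(x^{\alpha+\delta_1})\qquad\text{for some }\kappa\ge0 .$$

This is the required expansion on the positive axis. On the negative axis, (15) shows that $S=u-1-i\kappa z^\alpha$ satisfies

$$\|S(r\,\cdot)\|_{L^2(-2,-1)}\le Cr^{\alpha+\delta_1}.\tag{16}$$

It remains to make (16) pointwise. Since $|\beta|\le C(|u-1|+|x|)$, a dyadic summation gives

$$\int_{-r}^r(|u-1|^2+\beta^2)\,dx\le Cr^{1+2\alpha}.$$

In particular, $\lambda$ is bounded on $(0,R)$ by (7), so $m$ is bounded near $0$. Because $2\alpha<1$, the Poisson integral of $|u-1|^2+\beta^2$ at $r(x+iy)$ is at most $Cr^{2\alpha}/y$ for $|x|\le6$ and $y\le1$. In the notation of Lemma 5, this gives

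$$|\tilde u'|+|\tilde m'|\le Cr^\alpha y^{-3/2}.$$

The same bound follows for $\tilde h'$, since $h=m/u$. Hence $\Gamma_r\le Cr^{2\alpha}$, and (9) gives $\|S(r\,\cdot)\|_{W^{1,2}(-2,-1)}\le Cr^\alpha$.

Combining this with (16) and the inequality $\|F\|_\infty^2\le C\|F\|_2\|F\|_{W^{1,2}}$, we get $S(x)=O(|x|^{\alpha+\delta_1/2})$. Poisson's formula extends the estimate to the half-plane. ∎

### 5.3 Above the threshold

*Proof of Theorem 8(3).* The hypothesis forces $\rho>0$. By Theorem 4, $u$ is continuous at $0$, and $c=u(0)$ is unimodular with $L_0(c)=E$. So $c\ne\pm1$, and

$$\beta(0-)=-p\rho\,|c-\rho|^{p-2}\operatorname{Im}c\ne0 .$$

By (7),

$$\lambda(r)=-\tfrac1\pi\big(\beta(0-)+o(1)\big)\log(1/r).$$

Since $\lambda\ge0$, it follows that $\lambda(r)\to+\infty$. By Lemma 5(1), $\lambda(-r)>0$ for all small $r$. So $|u|=1$ on both sides of the edge, and the reflection principle applies. ∎

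## 6 Semi-discrete problem

Let $V_N$ be the minimum of (H-OPT$_p$) over polynomials of degree less than $N$. This is the $p$-th power of the minimum of the semi-discrete problem in [12].

**Corollary 11.** *Assume in addition that $g\in C^3(\partial\mathbb D)$ and that all prices are positive. If $E_a<(g(a)-|\phi(a)|)^p$ at some edge, then*

$$c_0/N\le V_N-V\le C/N$$

*for large $N$. Otherwise $V_N-V=o(1/N)$.*

*Proof.* Let $k_N$ be a Jackson kernel. It is an even, nonnegative trigonometric polynomial of degree less than $N$, with integral $1$ and $\int_{-\pi}^\pi s^2k_N\le CN^{-2}$. Then $|f^**k_N|\le(1+CN^{-2})g$. Dividing by this factor and using convexity, we get

$$V_N\le\int\Psi(s)k_N(s)\,ds+CN^{-2},$$

where

$$\Psi(s)=\int_K|f^*(x+s)-\phi(x)|^p\,dx .$$

For small $s$ we may write $\Psi(s)=\int_{K+s}|f^*(x)-\phi(x-s)|^p\,dx$. Hence $\Psi(s)=V+O(|s|)$, which gives the bound $C/N$. If $f^*$ is continuous at all edges, then $\Psi$ is differentiable at $0$. Since $k_N$ is even, the bound improves to $o(1/N)$. By Theorem 4, this proves both upper bounds.

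Now normalize an edge below the threshold. Theorem 8(1) gives $\int_0^r|u-c|^2\ge c_0r$ for all constants $c$ and all small $r$. Let $f_N$ be a feasible polynomial. By Bernstein's inequality, $v=f_N/G$ varies by at most $C\varepsilon$ on $(0,\varepsilon/N)$. For a fixed small $\varepsilon$, formulas (3), (4) and (13) give

$$\int_K|f_N-\phi|^p-V\ge c_0\int_0^{\varepsilon/N}|u-v|^2\,dx\ge\frac{c_0\varepsilon}N .\qquad∎$$

For real symmetric data, the same statements hold for polynomials with real coefficients, since $f^**k_N$ is then real symmetric.

## 7 Examples

**Example 12 (Spirals).** Let $g=1$ and $\phi=\rho_0+\varepsilon e^{-ix}$, with $0\le\rho_0<1$ and $\varepsilon>0$ small. Then $0<V\le2\pi\varepsilon^p$. The definition of $\mathcal E$ and the norm bound in Lemma 2 give $E_a=O(\varepsilon^{p-1})$, locally uniformly in the edges. So the price lies below the threshold.

Moreover, $V$ increases strictly when $K$ is enlarged. Otherwise the solution for the larger set would also solve the smaller problem. On the added arc it would then both equal $\phi$ and have modulus $1$, which is impossible. By Theorem 1, $E_a>0$ for an open dense set of positions of $a$, and Theorem 8(1) applies at these positions.

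At an edge with $\rho=0$, the profile is explicit:

$$U(z)=z^{ib},\qquad H=pe^{-p\pi b}z^{-ib},\qquad E=(1+p\pi b)\,e^{-p\pi b},\qquad b>0.$$

**Example 13 (Regular edges).** Let $g=1$, $\phi=e^{-ix}$ and $K=[-b,b]$ with $0<b<\pi$. By symmetry, both edges have the same price $E(b)$, and $V'(b)=2E(b)$. Comparison with $f=0$ gives $0<V(b)\le2b$. So the continuous function $E$ takes values in $(0,2^p)$. For these $b$, Theorem 8(3) shows that $f^*$ is analytic across both edges, although $\phi$ cannot be matched on $K$.

**Example 14 (The exponent $\alpha$ is attained).** Fix $p$ and $\rho\in(0,1)$. We construct admissible data for which Theorem 8(2) holds with $\kappa>0$.

*Local construction.* Put $\tau=\log z$ and seek formal series

$$\sigma=\sum_{j\ge1}e^{j\alpha\tau}P_j(\tau),\qquad\mu=\sum_{j\ge1}e^{j\alpha\tau}Q_j(\tau),$$

with real polynomials $P_j,Q_j$, such that $m_0+\mu=e^{i\sigma}\overline{\nabla L_0(e^{i\sigma})}$ on the negative axis. There the real and imaginary parts of each term are obtained by applying $\cos\pi\partial_\tau$ and $\sin\pi\partial_\tau$ at $\tau=\log|x|$.

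By (14), $P_1=1$ and $Q_1=-A$ solve the equations of first order. At order $j$ we get a linear system with the operator matrix

$$\begin{pmatrix}A_2\sin\pi\partial_\tau&\cos\pi\partial_\tau\\A_1\cos\pi\partial_\tau&\sin\pi\partial_\tau\end{pmatrix},$$

whose right-hand side is determined by the lower orders. The determinant is a nonzero real entire function of $\partial_\tau$, so it maps $e^{j\alpha\tau}\mathbb R[\tau]$ onto itself. Thus every order can be solved.

Truncate the series at an index $j$ with $j\alpha>5$, and put $U=e^{i\sigma}$ and $H=(m_0+\mu)/U$. Define $\psi_0$ by

$$\bar H=p|U-\psi_0|^{p-2}(U-\psi_0).$$

On a small closed half-disk $\overline{\Omega_r}$ we have $H\ne0$ and $|\psi_0|<1$. On $[0,r]$ we have $|U|=1$ and $UH>0$, and elsewhere $|U|<1$. On the negative axis, the $l$-th derivative of $\psi_0-\rho$ is $O(|x|^{4-l})$ for $l\le3$.

*Global construction.* Let $\Phi$ map $\mathbb D$ conformally onto a smooth Jordan domain in $\Omega_r$ whose boundary meets the real axis exactly in $[-r/2,r/2]$. Let $J=\Phi^{-1}((0,r/2))$, and let $K$ be its complement in the circle.

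Choose an analytic function $F$, smooth up to the boundary, with $\operatorname{Im}F=-x$ on an open arc $J'\supset\bar J$. Then $\omega=e^{iz+F}$ vanishes at the center, has no zeros on the circle, and is positive on $J'$. Choose a smooth $w\ge|\omega|$ that equals $\omega$ near $\bar J$ and is very large outside $J'$. Put

$$u=U\circ\Phi,\qquad h=\omega\,(H\circ\Phi),$$

and define $\psi$ on $K$ by $\bar h=pw|u-\psi|^{p-2}(u-\psi)$.

On $J'\cap K$, the value of $\psi$ lies on the segment between $u$ and $\psi_0\circ\Phi$. Outside $J'$ it is close to $u$, whose modulus stays away from $1$ there. So $|\psi|\le1$. Also, $\psi$ has a $C^3$ extension beyond $K$.

By Lemma 2, $Gu$ solves (H-OPT$_p$) for $g=w^{1/p}$ and $\phi=G\psi$. The minimum is positive because $h\ne0$ on $K$. At the edge $\Phi^{-1}(0)$ we have $\psi=\rho$, and $u$ is continuous with value $1$. So $E=(1-\rho)^p$ by Theorem 4. Since $\sigma\sim z^\alpha$ and $\Phi'$ does not vanish, $\kappa>0$.
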